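# AN EXACT CONDITION FOR THE MIN MAX DERIVATIVE FORMULA, WITH AN APPLICATION TO SHAPE SENSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delfour and Zolésio proved that the right derivative of a parametrized Min Max is the Min Max of the partial derivative over the solution sets, under a lower semicontinuity hypothesis on the inner maximizers. We replace that hypothesis by a condition on the unperturbed functional alone. We consider perturbations that obey a growth bound and, near the optimal level, are uniformly differentiable with a uniformly continuous derivative. For these the condition is sufficient, without compactness, convexity, or saddle points. When the almost optimal pairs are precompact, it is also necessary for the formula to hold for all such perturbations. We verify the condition for minimax levels over deformation-stable families under a Łojasiewicz inequality, and show by a smooth example that this inequality cannot be omitted. As an application, every Lusternik–Schnirelmann level of a semilinear Dirichlet energy with an even, nonnegative, subcritical polynomial potential has a one-sided shape derivative, however degenerate its critical set may be.

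**Key words.** minimax, shape sensitivity analysis, critical level, Łojasiewicz inequality

**AMS subject classifications.** 49K35, 49Q12, 58E05, 90C31

## 1. Introduction.

Eigenvalues, worst-case costs, and energies of unstable equilibria are all given by a Min Max. When the domain is deformed and the problem is pulled back to the reference domain, one obtains a function

$$g(t)=\inf_{x\in\mathcal A}H(t,x),\qquad H(t,x)=\sup_{y\in\mathcal B}G(t,x,y),\qquad t\ge0,\tag{1.1}$$

whose right derivative $dg(0)$ is the shape derivative. Let $A(t)$ be the set of minimizers of $H(t,\cdot)$ and $B(t,x)$ the set of maximizers of $G(t,x,\cdot)$. Delfour and Zolésio [1, Thm. 3] gave hypotheses (H1)–(H4) under which

$$dg(0)=\inf_{x\in A(0)}\ \sup_{y\in B(0,x)}\partial_tG(0,x,y).\tag{1.2}$$

The restrictive one is (H4). It requires that, for some $x_0\in A(0)$, every point of $B(0,x_0)$ be a limit of points of $B(0,x_n)$, where the $x_n$ solve perturbed problems. But when there are several inner maximizers, a small change of $x$ can leave only one of them.

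This paper identifies what (1.2) really requires and applies the answer to critical point theory. An almost optimal $x$ exceeds the optimal value by an amount $\ell(x)=H(0,x)-g(0)$. Our condition (R) asks that the pairs $(x,y)$ with $G(0,x,y)\ge g(0)-o(\ell(x))$ come close to all the active pairs of some exact solution.

Two examples in §2 motivate this condition. The main result, Theorem 1, is in §3: condition (R) implies the formula for every perturbation satisfying a growth bound and a uniform differentiability hypothesis, and under a compactness hypothesis the converse holds. In §4 we treat continuous data on compact spaces. There we also give a corrected formula for the lower Dini derivative which needs neither (H4) nor (R). It yields $dg(0)$ when the unperturbed functional is definable in an o-minimal structure.

In §5 we show that a Łojasiewicz inequality implies (R) for mountain pass and similar levels, and we estimate the remainder. In §6 we deduce the shape derivative of all Lusternik–Schnirelmann levels of a class of polynomial energies. The class includes the Allen–Cahn energy on any bounded open set in dimension at most three.

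The subject goes back to Danskin [1] and Dem'yanov [1]. The closest recent result known to us is Meitz and Shapiro [1, Prop. 2.1]. For continuous data on compact subsets of Euclidean spaces, they obtain (1.2) when each $x\in A(0)$ locally minimizes $G(0,\cdot,y)$ for every $y\in B(0,x)$. In the compact case, their condition and the lower semicontinuity of $B(0,\cdot)$ are both strictly stronger than (R).

Other formulas hold under other structures and are not special cases of Theorem 1. Correa and Seeger [1] use saddle points. Bonnans and Shapiro [1] use convexity, unique multipliers, or second order conditions. Delfour and Sturm [1] and Sturm [1] treat Lagrangians of state equations. For critical levels, earlier work includes repeated linear eigenvalues (Zolésio [1]), least energy levels (Bobkov and Kolonitskii [1]), and the use of differentiability at almost every parameter (Struwe [1]). We know of no earlier necessary and sufficient condition for (1.2), and of no earlier result like Theorems 3–5 for general minimax levels at a prescribed parameter.

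*Notation.* The lower and upper limits of $[g(t)-g(0)]/t$ as $t\to0^+$ are $\underline dg(0)$ and $\bar dg(0)$. We write $s^+=\max(s,0)$ and $\inf\emptyset=+\infty$. The Lipschitz constant of a map $\Theta$ is $\operatorname{Lip}\Theta$, and $^*$ denotes transposition.

## 2. Derivative of a Min Max: two elementary examples.

*Example 2.1.* Let $\mathcal A=[-1,1]$, $\mathcal B=\{1,2\}$, $p>0$, and

$$G(t,x,1)=x^2,\qquad G(t,x,2)=t-|x|^p.$$

Then $g(0)=0$, $A(0)=\{0\}$, and $B(0,0)=\{1,2\}$, so the right-hand side of (1.2) is $1$. For $0<t\le1$ the minimizers are $\pm x_t$, where $x_t>0$ and $x_t^2+x_t^p=t$. Hence $g(t)/t=1/(1+x_t^{p-2})$, and

$$dg(0)=1\ \text{ if }p>2,\qquad dg(0)=\tfrac12\ \text{ if }p=2,\qquad dg(0)=0\ \text{ if }p<2.$$

Since $B(0,\pm x_t)=\{1\}$, hypothesis (H4) fails for every $p$. So does the condition of Meitz and Shapiro. The formula holds exactly when the gain $|x|^p$ on one branch is negligible compared with the loss $x^2$ on the other.

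Value functions without one-sided derivatives are familiar in nonlinear programming. The following smooth instance will be needed in §5.4.

*Example 2.2.* Take $\alpha\in C_c^\infty(-2,2)$ and $\beta\in C_c^\infty(-1,1)$ with values in $[0,1]$, such that $\alpha=1$ on $[-1,1]$ and $\beta(0)=1$. For $j\ge1$ let $\lambda_j$ be the increasing affine function mapping $[1/(j+1),1/j]$ onto $[-2,2]$. Put

$$a_j=4^{-j},\quad I_j=\lambda_j^{-1}[-1,1],\quad x_j=\lambda_j^{-1}(0),\quad P=\sum_ja_j\,\alpha\circ\lambda_j,\quad Q=\sum_ja_j\,\beta\circ\lambda_j.$$

The $k$th derivatives of the $j$th terms are $O(4^{-j}j^{2k})$, so $P$ and $Q$ are $C^\infty$ on $\mathbb R$. They are nonnegative, vanish at $0$, and satisfy

$$P=a_j\text{ on }I_j,\quad Q(x_j)=a_j,\quad Q=0\text{ on }\partial I_j,\quad P-2Q\ge-a_{j+1}\text{ off }I_1\cup\dots\cup I_j.\tag{2.1}$$

Let $\mathcal A=\mathcal B=[0,1]$ and $G(t,x,y)=P(x)+y(t-2Q(x))$. Then $g(0)=0$ and $g(2a_j)\le H(2a_j,x_j)=a_j$. Choosing $y=0$ on $I_1\cup\dots\cup I_j$ and $y=1$ elsewhere gives $g(a_j)\ge a_j-a_{j+1}$. Thus $\underline dg(0)\le\frac12$ and $\bar dg(0)\ge\frac34$.

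## 3. A necessary and sufficient condition for the derivative formula.

We allow the inner set to depend on $x$. Let $\mathcal A$ and $\mathcal B(x)$, $x\in\mathcal A$, be nonempty sets, and let $d$ be a pseudometric on

$$Z=\{(x,y):x\in\mathcal A,\ y\in\mathcal B(x)\}.$$

Fix $G_0:Z\to\mathbb R$ such that $c=\inf_x\sup_{y\in\mathcal B(x)}G_0(x,y)$ is finite. For $b\ge0$ and $r>0$ define

$$\ell(x)=\sup_{y\in\mathcal B(x)}G_0(x,y)-c,\qquad Z_r=\{z\in Z:|G_0(z)-c|\le r\},$$

$$S(x,b)=\{(x,y):y\in\mathcal B(x),\ G_0(x,y)\ge c-b\}.$$

Thus $A(0)=\{x:\ell(x)=0\}$, and $S(x,b)\ne\emptyset$ whenever $b>0$.

Let $G:[0,\tau]\times Z\to\mathbb R$ satisfy $G(0,\cdot)=G_0$, and put $D_t=[G(t,\cdot)-G_0]/t$. We call $G$ an *admissible perturbation* of $G_0$ if there are $K,r>0$ for which the following hold.

**(P1)** $|D_t(z)|\le K(1+|G_0(z)|)$ for all $z\in Z$ and $0<t\le\tau$.

**(P2)** As $t\to0^+$, $D_t$ converges uniformly on $Z_r$ to a uniformly continuous function $h=\partial_tG(0,\cdot)$.

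Define $H$ and $g$ by (1.1), with $\mathcal B(x)$ in place of $\mathcal B$. Put

$$M=K(1+|c|+r),\qquad e(t)=\sup_{Z_r}|D_t-h|,$$

and let $\omega$ be the modulus of continuity of $h$ on $Z_r$. Note that $|h|\le M$ on $Z_r$.

The inner supremum need not be attained. As Cárcamo, Cuevas, and Rodríguez [1] do for a single supremum, we therefore use almost maximizers and set

$$\Lambda(h)=\inf_{x\in A(0)}\ \inf_{0<b\le r}\ \sup_{S(x,b)}h.\tag{3.1}$$

Lemma 2 below reduces (3.1) to the right-hand side of (1.2) when the inner problems are compact. We start with a priori estimates.

**LEMMA 1.** *Let $G$ be admissible, $0<t\le\tau$, and $3Mt<r$.*

(i) *Let $|s-c|\le r$. If $G_0(z)\le s$, then $G(t,z)\le s+Mt$. If $G_0(z)\ge s$, then $G(t,z)\ge s-Mt$.*

(ii) *We have $|g(t)-c|\le Mt$. If $H(t,x)\le g(t)+Mt$, then $\ell(x)\le3Mt$.*

*Proof.* Since $Kt<1$, the functions $s\mapsto s\pm Kt(1+|s|)$ are increasing. So (i) follows from (P1).

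For $0<\nu\le r$, some $x$ has $\ell(x)\le\nu$, and every $x$ has $S(x,\nu)\ne\emptyset$. By (i), $|g(t)-c|\le\nu+Mt$. Let $\nu\to0$.

If $\ell(x)>3Mt$, choose $s\in(c+3Mt,c+r]$ and $y$ with $G_0(x,y)\ge s$. Then $H(t,x)\ge s-Mt>c+2Mt\ge g(t)+Mt$. □

The upper bound is Danskin's argument and needs no further hypothesis.

**PROPOSITION 1.** *For every admissible $G$, $\bar dg(0)\le\Lambda(h)$.*

*Proof.* Let $x\in A(0)$, $0<b\le r$, and $\lambda=\sup_{S(x,b)}h\ge-M$. On $S(x,b)$ we have $G(t,\cdot)\le c+t(\lambda+e(t))$. At the other pairs $(x,y)$, Lemma 1(i) gives $G(t,x,y)\le c-b+Mt$, which is at most $c+t\lambda$ for small $t$. Hence $\bar dg(0)\le\lambda$. □

For the lower bound we introduce the new hypothesis. It involves only $G_0$ and $d$.

**(R)** For every $\varepsilon>0$ there is $\delta>0$ such that, whenever $0<\ell(x)<\delta$, there exist $\bar x\in A(0)$ and $b>0$ with

$$d\big(\bar z,\,S(x,\varepsilon\ell(x))\big)<\varepsilon\qquad\text{for all }\bar z\in S(\bar x,b).\tag{3.2}$$

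Since $\inf\ell=0$, hypothesis (R) implies $A(0)\neq\emptyset$. In particular $|\Lambda(h)|\le M$.

**PROPOSITION 2.** *Assume* (R) *and let $G$ be admissible. Let $0<\varepsilon\le1$, and let $\delta$ be given by* (R). *If $0<t\le\tau$ and $3Mt<\min(r,\delta)$, then*

$$\frac{g(t)-c}{t}\ge\Lambda(h)-(4M+1)\varepsilon-\omega(\varepsilon)-e(t).\tag{3.3}$$

*Proof.* Choose $x$ with $H(t,x)\le g(t)+\varepsilon Mt$. By Lemma 1, $\ell(x)\le3Mt$. We claim that some $z\in S(x,3M\varepsilon t)\subset Z_r$ satisfies

$$h(z)\ge\Lambda(h)-\varepsilon-\omega(\varepsilon).$$

If $\ell(x)=0$, this follows from (3.1). Otherwise take $\bar x$ and $b$ from (R); we may assume $b\le r$. By (3.1), some $\bar z\in S(\bar x,b)$ has $h(\bar z)\ge\Lambda(h)-\varepsilon$. By (3.2), some $z\in S(x,\varepsilon\ell(x))\subset S(x,3M\varepsilon t)$ has $d(z,\bar z)<\varepsilon$. This proves the claim.

For this $z$,

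$$g(t)+\varepsilon Mt\ge G_0(z)+tD_t(z)\ge c-3M\varepsilon t+t\big[\Lambda(h)-\varepsilon-\omega(\varepsilon)-e(t)\big].\qquad\square$$

We next show that a failure of (R) is detected by Lipschitz perturbations. Let $\mathcal L$ be the set of $1$-Lipschitz functions $h:Z\to[-1,1]$, and let $g_h(t)$ be the Min Max of $G_0+th$. These perturbations are admissible with $K=r=1$, $e(t)=0$, and $\omega(\varepsilon)\le\varepsilon$. The following compactness hypothesis is used only in this direction.

**(C)** Every sequence $(x_n,y_n)$ in $Z$ with $\ell(x_n)\to0$ and $G_0(x_n,y_n)\to c$ has a Cauchy subsequence.

**PROPOSITION 3.** *If* (R) *fails, there are $\gamma>0$, $t_n\to0^+$, and $h_n\in\mathcal L$ such that*

$$\frac{g_{h_n}(t_n)-c}{t_n}\le\Lambda(h_n)-\gamma.\tag{3.4}$$

*Under* (C), *$h_n$ can be chosen independent of $n$.*

*Proof.* If $A(0)=\emptyset$, take $h_n=0$. Assume from now on that $A(0)\ne\emptyset$.

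There are $\varepsilon\in(0,1]$ and points $x_n$ with $0<\ell_n:=\ell(x_n)\to0$ for which no pair $(\bar x,b)$ satisfies (3.2). Put

$$S_n=S(x_n,\varepsilon\ell_n),\qquad h_n=\min\{\varepsilon,d(\cdot,S_n)\},\qquad t_n=2\ell_n/\varepsilon.$$

Every set $S(\bar x,b)$ with $\bar x\in A(0)$ and $b>0$ contains a point where $h_n=\varepsilon$. Hence $\Lambda(h_n)=\varepsilon$.

On $S_n$ we have $h_n=0$ and $G_0-c\le\varepsilon t_n/2$. At the other pairs $(x_n,y)$ we have $h_n\le\varepsilon$ and $G_0-c<-\varepsilon^2t_n/2$. Therefore

$$\frac{g_{h_n}(t_n)-c}{t_n}\le\max\Big\{\frac\varepsilon2,\ \varepsilon-\frac{\varepsilon^2}2\Big\}=\Lambda(h_n)-\frac{\varepsilon^2}2 .$$

Now assume (C), and let $\nu=\varepsilon^2/8$. For some $n_0$, the set $\bigcup_{n\ge n_0}S_n$ is covered by finitely many open balls of radius $\nu$. Otherwise we could choose $n_1<n_2<\cdots$ and points $z_k\in S_{n_k}$ at mutual distances at least $\nu$. Since $|G_0(z_k)-c|\le\ell_{n_k}$, this would contradict (C).

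Infinitely many of the sets $S_n$ meet exactly the same balls of this cover. Keep only these indices, and fix one of them, $m$. Then $|h_n-h_m|\le2\nu$ on $Z$, so $g_{h_m}(t_n)\le g_{h_n}(t_n)+2\nu t_n$. Thus (3.4) holds for the single function $h_m$, with $\gamma=\varepsilon^2/4$. □

The three propositions combine into the main result.

**THEOREM 1.** *Consider the following statements.*

(a) *Hypothesis* (R) *holds.*

(b) *For every $\gamma>0$ there is $t_0>0$ such that $g_h(t)\ge c+t(\Lambda(h)-\gamma)$ for all $h\in\mathcal L$ and $0<t\le t_0$.*

(c) *For every admissible perturbation $G$ of $G_0$, the right derivative of $g$ at $0$ exists and*

$$dg(0)=\Lambda\big(\partial_tG(0,\cdot)\big).\tag{3.5}$$

*Then* (a) *and* (b) *are equivalent and imply* (c). *Under* (C), *all three statements are equivalent.*

*Proof.* Assume (a). Letting $t\to0$ and then $\varepsilon\to0$ in (3.3) gives $\underline dg(0)\ge\Lambda(h)$. With Proposition 1 this proves (c). Estimate (3.3) is uniform over $h\in\mathcal L$, which proves (b). If (a) fails, Proposition 3 contradicts (b), and under (C) it contradicts (c). □

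**LEMMA 2.** *Suppose that each $\mathcal B(x)$ is a compact space on which $G_0(x,\cdot)$ is upper semicontinuous and $y\mapsto(x,y)\in(Z,d)$ is continuous. Then* (3.5) *coincides with* (1.2), *and* (R) *is equivalent to the same statement with $b=0$.*

*Proof.* Let $\bar x\in A(0)$. As $b\downarrow0$, the nonempty closed sets $\{y:G_0(\bar x,y)\ge c-b\}$ decrease to $B(0,\bar x)$. So $B(0,\bar x)$ is nonempty, and each open set containing it contains one of these sets. Apply this to the open set $\{y:d((\bar x,y),T)<\varepsilon\}$. The choice $T=S(\bar x,0)$ and the uniform continuity of $h$ give the first assertion. The choice $T=S(x,\varepsilon\ell(x))$ gives the second. □

*Remark 3.1.* Hypothesis (H4) concerns a single perturbation and asks only for semicontinuity of $\partial_tG$, so it is not literally a case of Theorem 1. It can be weakened in the same way. Keep (H1)–(H3), which give the upper bound in (1.2) by Delfour and Zolésio [1, Prop. 2]. Suppose that for each sequence $t_n\to0^+$ there is $x_0\in A(0)$ with the following property: for each $y_0\in B(0,x_0)$ there are, along a subsequence, $x_n\in A(t_n)$ and $y_n$ such that

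$$G_0(x_n,y_n)\ge c-o(t_n),\qquad\liminf D_{t_n}(x_n,y_n)\ge\partial_tG(0,x_0,y_0).$$

Then $g(t_n)-c\ge t_nD_{t_n}(x_n,y_n)-o(t_n)$. Choosing $t_n$ to realize $\underline dg(0)$ gives (1.2). By the mean value theorem, (H4) supplies such points with the additional restriction $y_n\in B(0,x_n)$.

## 4. The compact case: earlier hypotheses and a corrected formula.

In this section $\mathcal A$ and $\mathcal B(x)=\mathcal B$ are compact metric spaces, $d$ is the maximum of the two distances, and

$$G(t,\cdot)=G_0+th+o(t)\ \text{ uniformly},\qquad G_0\text{ and }h\text{ continuous}.\tag{4.1}$$

Hypothesis (C) holds and Lemma 2 applies. Thus (1.2) *holds for every continuous $h$ if and only if* (R) *holds.* There is a simple pointwise test.

**(R′)** If $x_0\in A(0)$, $y_0\in B(0,x_0)$, $x_n\to x_0$, and $\ell(x_n)>0$, then along a subsequence there are $y_n\to y_0$ with $G_0(x_n,y_n)\ge c-o(\ell(x_n))$.

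**PROPOSITION 4.** *Hypothesis* (R′) *implies* (R). *The converse holds if $A(0)$ is finite.*

*Proof.* Suppose that (R), with $b=0$, fails for some $\varepsilon$ along points $x_n$ with $0<\ell(x_n)\to0$. Along a subsequence, $x_n\to x_0\in A(0)$. Taking $\bar x=x_0$, we find $\bar y_n\in B(0,x_0)$ with

$$d\big((x_0,\bar y_n),S(x_n,\varepsilon\ell(x_n))\big)\ge\varepsilon .$$

Along a further subsequence, $\bar y_n\to y_0\in B(0,x_0)$. This contradicts (R′).

Conversely, assume (R), let $A(0)$ be finite, and take $x_0,y_0,x_n$ as in (R′). For small $\varepsilon$ and large $n$, the point $\bar x$ associated with $x_n$ lies within $2\varepsilon$ of $x_0$, so it equals $x_0$. Hence some $y$ within $\varepsilon$ of $y_0$ has $G_0(x_n,y)\ge c-\varepsilon\ell(x_n)$. Let $\varepsilon\to0$ along a subsequence. □

*Remark 4.1.* If $B(0,\cdot)$ is lower semicontinuous at the points of $A(0)$, as in Delfour and Zolésio [1, Rem. 4.2], then (R′) holds with $y_n\in B(0,x_n)$. Under the condition of Meitz and Shapiro it holds with $y_n=y_0$. Example 2.1 with $p>2$ satisfies (R′) and neither of these conditions.

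When (R) fails, the formula needs a term that records the gains and losses of Example 2.1. We obtain it by rescaling, in the spirit of the asymptotic developments of Anzellotti and Baldo [1]. For $x\in A(0)$, let $\Pi(x)$ be the set of functions $\pi:B(0,x)\to[-\infty,\infty)$ of the form

$$\pi(y)=\sup\Big\{\limsup_{n\to\infty}\frac{G_0(x_n,y_n)-c}{t_n}:\ y_n\to y\Big\},$$

where $t_n\to0^+$, $x_n\to x$, and $\ell(x_n)=O(t_n)$. This set depends only on $G_0$. The constant sequence $x_n=x$ gives $\pi=0$.

**THEOREM 2.** (i) *Under* (4.1),

$$\underline dg(0)=\min_{x\in A(0),\ \pi\in\Pi(x)}\ \sup_{y\in B(0,x)}\big[h(x,y)+\pi(y)\big].\tag{4.2}$$

(ii) *Suppose also that $\mathcal A$ and $\mathcal B$ lie in Euclidean spaces and that the graph of $G_0$ is definable in an o-minimal expansion of the real field (for instance, semialgebraic or subanalytic). Then $dg(0)$ exists for every continuous $h$ and is given by* (4.2).

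*Proof.* We may drop the term $o(t)$ in (4.1).

(i) Let $\pi\in\Pi(x)$ be generated by $(t_n,x_n)$. We claim that

$$\limsup_{n\to\infty}\frac{H(t_n,x_n)-c}{t_n}=\sup_{y\in B(0,x)}[h(x,y)+\pi(y)].\tag{4.3}$$

The inequality $\ge$ follows from $H(t_n,x_n)\ge G(t_n,x_n,y_n)$ for any $y_n\to y$. For the reverse, take $y_n\in B(t_n,x_n)$ and a subsequence which realizes the upper limit and along which $y_n\to y$. The quotients in (4.3) are bounded, so $G_0(x,y)=c$, that is, $y\in B(0,x)$. The upper limit is then at most $h(x,y)+\pi(y)$.

Since $g(t_n)\le H(t_n,x_n)$, identity (4.3) gives $\le$ in (4.2). For equality, choose $t_n$ realizing $\underline dg(0)$ and $x_n\in A(t_n)$. By Lemma 1, $\ell(x_n)=O(t_n)$. A subsequence of $x_n$ converges to a point of $A(0)$, and (4.3) applies to it.

(ii) If $h$ is a polynomial, the quotient $[g_h(t)-c]/t$ is bounded and definable. A definable function of one variable is monotone on some interval $(0,t_0)$ (van den Dries [1, Chap. 3]), so the quotient has a limit. For each $t$ the quotient is $1$-Lipschitz in $h$ for the uniform norm. The Weierstrass theorem therefore gives a limit for every continuous $h$. □

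*Remark 4.2.* By Example 2.2, definability cannot be replaced by $C^\infty$ smoothness. The example also shows that the differentiability of a maximin of arbitrary bounded functions, asserted in the April 2021 version of Firpo, Galvao, and Parker [1, formula (17)], requires an additional hypothesis.

## 5. Derivative of a minimax critical level with respect to a parameter.

### 5.1. The problem and the hypotheses.

Let $V$ be a real Hilbert space, and let $E_0:V\to\mathbb R$ have a locally Lipschitz gradient. Let $\mathcal F$ be a nonempty family of nonempty compact subsets of $V$. For $E:[0,\tau]\times V\to\mathbb R$ with $E(0,\cdot)=E_0$, set

$$g(t)=\inf_{F\in\mathcal F}\ \sup_{u\in F}E(t,u).$$

We assume that $c=g(0)$ is finite, and put

$$V_r=\{u:|E_0(u)-c|\le r\},\qquad\mathcal K=\{u:E_0(u)=c,\ \nabla E_0(u)=0\}.$$

This is the setting of §3 with $\mathcal A=\mathcal F$, $\mathcal B(F)=F$, and $d((F,u),(F',u'))=\|u-u'\|$. Lemma 2 applies. We call $E$ admissible if (P1) and (P2) hold with $V,V_r$ in place of $Z,Z_r$.

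The following hypotheses, like admissibility, persist when $r$ is decreased. We use a common $r>0$ for all of them.

**(F)** Let $F\in\mathcal F$ with $\ell(F)\le r$, and let $\eta:[0,1]\times F\to V$ be continuous. Suppose that $\eta(0,u)=u$, that $E_0(\eta(\sigma,u))\le E_0(u)$, and that $\eta(\sigma,u)=u$ whenever $E_0(u)\le c-r$. Then $\eta(1,F)\in\mathcal F$.

**(L1)** There is $\varphi\in C[0,r]\cap C^1(0,r]$, with $\varphi(0)=0$ and $\varphi'>0$, such that

$$\varphi'(E_0(u)-c)\,\|\nabla E_0(u)\|\ge1\quad\text{whenever }c<E_0(u)\le c+r.$$

**(L2)** There are $\kappa>0$ and $\theta\in(0,\frac12]$ such that $\kappa\theta\|\nabla E_0(u)\|\ge|E_0(u)-c|^{1-\theta}$ on $V_r$.

Hypothesis (F) holds, for instance, for the images of paths joining two fixed points below level $c$. If $E_0$ is even and the members of $\mathcal F$ are symmetric, we require (F) only for $\eta$ odd in $u$. All the deformations constructed below are then odd.

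Hypothesis (L2) implies (L1) with $\varphi(s)=\kappa s^\theta$. It holds in the following standard situation.

**LEMMA 3.** *Suppose that $E_0$ is real analytic and that its Hessian is Fredholm of index zero at each point of $\mathcal K$. Suppose also that every sequence with $E_0(u_n)\to c$ and $\nabla E_0(u_n)\to0$ has a convergent subsequence (the Palais–Smale condition). Then* (L2) *holds for small $r$.*

*Proof.* We use the Łojasiewicz–Simon inequality (Simon [1]; in this form, Feehan and Maridakis [1, Thm. 1]). Near a critical point $\bar u$ of an analytic functional on $V$ whose Hessian at $\bar u$ is Fredholm of index zero,

$$\|\nabla E_0(u)\|\ge\gamma|E_0(u)-E_0(\bar u)|^{1-\theta}$$

for some $\gamma>0$ and $\theta\in(0,\frac12]$. Cover the compact set $\mathcal K$ by finitely many open sets on which such an inequality holds, and take the smallest $\gamma$ and $\theta$. For small $r\le1$, the Palais–Smale condition bounds $\|\nabla E_0\|$ away from zero on the rest of $V_r$. □

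### 5.2. Verification of (R).

The next lemma is the classical retraction argument of Łojasiewicz [1] and Kurdyka [1].

**LEMMA 4.** *Assume* (F) *and* (L1), *and let $F\in\mathcal F$ with $\ell(F)\le r$. There is $\bar F\in A(0)$ such that, for each $\bar u\in\bar F$ with $E_0(\bar u)=c$, some $u\in F$ satisfies*

$$E_0(u)\ge c,\qquad\|u-\bar u\|\le\varphi(E_0(u)-c).\tag{5.1}$$

*Proof.* Let $\Phi(s,u)$ be the flow of $-\nabla E_0/\|\nabla E_0\|^2$ on the open set $\{\nabla E_0\ne0\}$. Then $E_0(\Phi(s,u))=E_0(u)-s$. Write $a=E_0(u)-c$. If $0<a\le r$, then (L1) bounds the speed by $\varphi'(a-s)$ for $s<a$. As long as the flow exists, we get

$$\|\Phi(s',u)-\Phi(s,u)\|\le\varphi(a-s)-\varphi(a-s'),\qquad0\le s\le s'<a.\tag{5.2}$$

If the maximal existence time were less than $a$, the trajectory would converge to a point with $c<E_0\le c+r$. The gradient is nonzero there, so the trajectory could be continued. It therefore exists on $[0,a)$, and by (5.2) it has a limit $\Phi(a,u)$ at level $c$.

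For $u\in F$, set $\eta(\sigma,u)=\Phi(\sigma a,u)$ if $a>0$, and $\eta(\sigma,u)=u$ otherwise. For $0<\nu<r$, define $\eta_\nu$ in the same way, with the time $\sigma a$ replaced by $\min\{\sigma a,(a-\nu)^+\}$. This map is continuous where $a>0$ and is the identity where $a<\nu$, so it is continuous. By (5.2), $\|\eta-\eta_\nu\|\le\varphi(\nu)$. Hence $\eta$ is continuous.

By (F), $\bar F=\eta(1,F)$ belongs to $\mathcal F$. Since $E_0\le c$ on $\bar F$, we have $\bar F\in A(0)$. Points below level $c$ do not move, so (5.1) follows from (5.2). □

**THEOREM 3.** *Assume* (F) *and* (L1). *Then* (R) *holds, $A(0)\neq\emptyset$, and every $F\in A(0)$ meets $\mathcal K$. For every admissible $E$, the right derivative exists and*

$$dg(0)=\inf_{F\in A(0)}\ \max_{u\in F\cap\mathcal K}\partial_tE(0,u).\tag{5.3}$$

*Proof.* Given $\varepsilon>0$, choose $0<\delta\le r$ with $\varphi(\delta)<\varepsilon$. If $0<\ell(F)<\delta$, Lemma 4 shows that every point of $S(\bar F,0)$ is at distance less than $\varepsilon$ from $S(F,0)\subset S(F,\varepsilon\ell(F))$. By Lemma 2, (R) holds. Theorem 1 now gives (5.3) with $F\cap\{E_0=c\}$ in place of $F\cap\mathcal K$.

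To pass to $\mathcal K$, let $\Psi$ be the flow of the bounded, locally Lipschitz field

$$-\min\{1,(E_0-c+r)^+\}\,\frac{\nabla E_0}{1+\|\nabla E_0\|}.$$

For $F\in A(0)$, the set $F'=\Psi(1,F)$ belongs to $A(0)$ by (F). The flow fixes $\mathcal K$ and takes every other point of $F$ strictly below level $c$. Thus

$$F'\cap\{E_0=c\}=F\cap\mathcal K\subset F\cap\{E_0=c\}.$$

The first set is nonempty because $\max_{F'}E_0=c$, and the two infima agree. □

### 5.3. An estimate of the remainder.

**THEOREM 4.** *Assume* (F) *and* (L2), *and let $E$ be admissible. Suppose that, on $V_r$, the function $h=\partial_tE(0,\cdot)$ is $K$-Lipschitz and $|D_t-h|\le Kt$. If $0<t\le\min(\tau,1)$ and $3Mt<r$, then*

$$|g(t)-c-t\,dg(0)|\le(K\kappa t)^{1/(1-\theta)}+(K+M)t^2.\tag{5.4}$$

*Proof.* Write $\Lambda=dg(0)=\Lambda(h)$ and $\mu=(K\kappa t)^{1/(1-\theta)}$. By considering $s\le\mu$ and $s\ge\mu$ separately, we see that

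$$K\kappa t\,s^\theta-s\le\mu\qquad\text{for all }s\ge0.\tag{5.5}$$

(i) *Lower bound.* Choose $F$ with $H(t,F)\le g(t)+Mt^2$. By Lemma 1, $\ell(F)<r$. The set $\bar F$ of Lemma 4 contains a point $\bar u$ with $E_0(\bar u)=c$ and $h(\bar u)\ge\Lambda$. Take $u\in F$ as in (5.1), and put $s=E_0(u)-c$. Then

$$g(t)+Mt^2\ge E(t,u)\ge c+s+t(\Lambda-K\kappa s^\theta)-Kt^2\ge c+t\Lambda-\mu-Kt^2.$$

(ii) *Upper bound.* Let $\rho=2Mt<r$ and $\varepsilon>0$. By (3.1), there are $F\in A(0)$ and $b\in(0,\rho)$ such that $h\le\Lambda+\varepsilon$ on $F\cap\{E_0\ge c-b\}$. For $u\in F$ put

$$a=c-E_0(u)\ge0,\qquad s(u)=\big(\rho\min\{1,a/b\}-a\big)^+ .$$

If $s(u)>0$, then $0<a<a+s(u)\le\rho$. By (L2), the speed of $\Phi(s,u)$ is at most $\kappa\theta(a+s)^{\theta-1}$ for $s\le s(u)$. As in Lemma 4, the flow exists up to time $s(u)$, and

$$\|\Phi(s,u)-u\|\le\kappa\big[(a+s)^\theta-a^\theta\big]\le\kappa s^\theta.\tag{5.6}$$

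Set $\eta(\sigma,u)=\Phi(\sigma s(u),u)$ if $s(u)>0$, and $\eta(\sigma,u)=u$ otherwise. This map is continuous; at points where $s(u)=0$ this follows from (5.6). By (F), $\eta(1,F)\in\mathcal F$.

Let $u'=\eta(1,u)$. If $a\ge b$, then $E_0(u')\le c-\rho$, and Lemma 1(i) gives

$$E(t,u')\le c-Mt\le c+t\Lambda.$$

If $a<b$, then $u,u'\in V_r$, and (5.6) and (5.5) give

$$E(t,u')\le c-s(u)+t\big(\Lambda+\varepsilon+K\kappa s(u)^\theta\big)+Kt^2\le c+t(\Lambda+\varepsilon)+\mu+Kt^2.$$

Hence $g(t)\le c+t(\Lambda+\varepsilon)+\mu+Kt^2$. Let $\varepsilon\to0$. □

*Remark 5.1.* The exponent in (5.4) cannot be increased in general. Take $V=\mathbb R$, the family of singletons, and $E(t,u)=u^{2q}+tu$ with an integer $q\ge1$. Then $\theta=1/(2q)$, and $g(t)$ is a negative multiple of $t^{1/(1-\theta)}$.

### 5.4. A smooth mountain pass level without a derivative.

Smoothness and the Palais–Smale condition cannot replace (L1).

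**PROPOSITION 5.** *There are a coercive $E_0\in C^\infty(\mathbb R^2)$ and a bounded Lipschitz $h\in C^\infty(\mathbb R^2)$ such that the mountain pass level of $E_0+th$ between two fixed points below level $c$ has no right derivative at $0$.*

*Proof.* Take $P,Q$ from Example 2.2. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $w_1,w_2$ be smooth coercive functions on $\mathbb R$ which vanish on $[0,1]$. We require that $w_1\ge0$, that $w_2\le0$ on $[-1,2]$, and that $w_2(-1)=w_2(2)=-1$. Put

$$E(t,x,y)=P(x)+\chi(y)(t-2Q(x))+w_1(x)+w_2(y),$$

and consider the paths from $(0,-1)$ to $(0,2)$. At both endpoints $E_0=-1$. Every path meets the line $y=0$, where $E_0\ge0$, and $E_0\le0$ on the straight path. So $g(0)=0$.

Let $t=2a_j$, and take the polygonal path through $(x_j,-1)$ and $(x_j,2)$. We have $E\le\frac14+\frac12-1<0$ on its horizontal sides and $E\le a_j$ on its vertical side. Thus $g(2a_j)\le a_j$.

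Now let $t=a_j$. Any path contains an arc in the strip $0\le y\le1$ which runs from the line $y=0$ to a point $(\xi,1)$. If $\xi\notin I_1\cup\dots\cup I_j$, then $E\ge a_j-a_{j+1}$ at that point by (2.1). If $\xi\in I_i$ with $i\le j$, the arc either starts in $I_i\times\{0\}$ or meets $\partial I_i\times[0,1]$. On both sets $E\ge a_i\ge a_j$. Hence $g(a_j)\ge\frac34a_j$, and $\underline dg(0)\le\frac12<\frac34\le\bar dg(0)$. □

## 6. Shape derivative of the critical levels of a semilinear energy.

### 6.1. The shape functionals.

Let $\Omega\subset\mathbb R^N$ be any nonempty bounded open set. Let $W$ be an even nonnegative polynomial of degree $m\ge2$, with $(N-2)m<2N$. Define

$$\mathcal E(\Omega,u)=\int_\Omega\Big[\frac12|\nabla u|^2+W(u)\Big]dx,\qquad u\in H^1_0(\Omega).$$

The critical points are the weak solutions of $-\Delta u+W'(u)=0$ in $H_0^1(\Omega)$.

The genus of a nonempty compact symmetric set is the least $k$ for which the set has an odd continuous map into $\mathbb R^k\setminus\{0\}$. It is infinite if there is no such map. Let $\mathcal F_k(\Omega)$ be the family of such sets in $H_0^1(\Omega)$ with genus at least $k$. The Lusternik–Schnirelmann levels are

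$$J_k(\Omega)=\inf_{F\in\mathcal F_k(\Omega)}\ \max_{u\in F}\mathcal E(\Omega,u),\qquad k\ge1.$$

They satisfy $0\le J_k(\Omega)\le\mathcal E(\Omega,0)$.

An example is the Allen–Cahn potential $W(s)=\lambda(1-s^2)^2$ with $N\le3$. In that case $J_k(\Omega)<\mathcal E(\Omega,0)$ as soon as $4\lambda$ exceeds the $k$th Dirichlet eigenvalue, as one sees from a small sphere in the span of the first $k$ eigenfunctions.

### 6.2. Transport to the fixed domain.

We use the change of variables of Delfour and Zolésio [1, §7.1]. Let $\Theta:\mathbb R^N\to\mathbb R^N$ satisfy $\operatorname{Lip}\Theta\le1$. For $0\le t\le\frac12$, the map $T_t=I+t\Theta$ is a bi-Lipschitz homeomorphism of $\mathbb R^N$. Put $\Omega_t=T_t(\Omega)$.

The map $u\mapsto u\circ T_t^{-1}$ is a linear isomorphism of $V=H_0^1(\Omega)$ onto $H^1_0(\Omega_t)$, so it preserves the genus. Therefore

$$J_k(\Omega_t)=\inf_{F\in\mathcal F_k(\Omega)}\max_{u\in F}E(t,u),\qquad E(t,u)=\int_\Omega\Big[\frac12\big|((DT_t)^{-1})^*\nabla u\big|^2+W(u)\Big]\det DT_t\,dx.$$

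The derivative of $E$ at $t=0$ is

$$h_\Theta(u)=\int_\Omega\Big[\Big(\frac12|\nabla u|^2+W(u)\Big)\operatorname{div}\Theta-(D\Theta\,\nabla u)\cdot\nabla u\Big]dx.$$

Since $W\ge0$, expanding the determinant and the inverse matrix gives

$$|h_\Theta(u)|\le C_NE_0(u),\qquad|E(t,u)-E_0(u)-th_\Theta(u)|\le C_Nt^2E_0(u),\tag{6.1}$$

where $C_N$ depends only on $N$.

### 6.3. Application of Theorems 3 and 4.

**THEOREM 5.** *Let $\Omega$ and $W$ be as in* §6.1, *and let $k\ge1$. Let $\mathcal K$ be the set of weak solutions with energy $J_k(\Omega)$. Let $A(0)$ be the family of sets $F\in\mathcal F_k(\Omega)$ with $\max_F\mathcal E(\Omega,\cdot)=J_k(\Omega)$.*

(i) *The family $A(0)$ is nonempty, each of its members meets $\mathcal K$, and for every Lipschitz field $\Theta$,*

$$dJ_k(\Omega;\Theta):=\lim_{t\to0^+}\frac{J_k((I+t\Theta)\Omega)-J_k(\Omega)}t=\inf_{F\in A(0)}\ \max_{u\in F\cap\mathcal K}h_\Theta(u).\tag{6.2}$$

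(ii) *There are $\alpha\in(0,1]$ and $C,\delta>0$, depending only on $\Omega$, $W$, and $k$, such that for $\operatorname{Lip}\Theta\le\delta$,*

$$\big|J_k((I+\Theta)\Omega)-J_k(\Omega)-dJ_k(\Omega;\Theta)\big|\le C(\operatorname{Lip}\Theta)^{1+\alpha}.\tag{6.3}$$

*Proof.* Give $V$ the norm $\|\nabla u\|_{L^2}$. The embedding $V\subset L^m(\Omega)$ is compact. So $E_0$ is a continuous polynomial on $V$. In particular it is analytic and its gradient is locally Lipschitz.

We have $\nabla E_0=I+\mathcal N$, where $\mathcal N$ and each $D\mathcal N(u)$ are compact because they factor through the embedding. The Hessian is therefore Fredholm of index zero. Since $E_0(u)\ge\frac12\|u\|^2$, Palais–Smale sequences are bounded, and the compactness of $\mathcal N$ gives convergent subsequences. Lemma 3 yields (L2). Odd continuous maps do not decrease the genus, so (F) holds in its even form.

Suppose that $\operatorname{Lip}\Theta\le1$. The strip $V_r$ is bounded, and $h_\Theta$ is Lipschitz on bounded sets, uniformly in $\Theta$. Together with (6.1), this shows that $E$ satisfies the hypotheses of Theorem 4 with a constant $K$ independent of $\Theta$.

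Theorem 3 now gives (i), first for $\operatorname{Lip}\Theta\le1$ and then for all $\Theta$ by positive homogeneity. For (ii), a constant field only translates $\Omega$, and both sides of (6.3) vanish. Otherwise apply (5.4) to the field $\Theta/\operatorname{Lip}\Theta$ with $t=\operatorname{Lip}\Theta$. This gives (6.3) with $\alpha=\theta/(1-\theta)$. □

*Remark 6.1.* The critical points need not be isolated or nondegenerate, and no material derivative is used. If $\mathcal K=\{u,-u\}$, then (6.2) is linear in $\Theta$, and (6.3) shows that $J_k$ is Fréchet differentiable at $\Omega$, even when the equation linearized at $u$ is singular.

*Remark 6.2.* By (6.1) and (6.2), $dJ_k(\Omega;\cdot)$ is Lipschitz for the seminorm $\operatorname{Lip}$. Hence (6.3) gives the same derivative for any family of transformations with $\operatorname{Lip}(T_t-I-t\Theta)=o(t)$. This covers the velocity method for smooth compactly supported fields with initial value $\Theta$.

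## REFERENCES

G. ANZELLOTTI AND S. BALDO [1], *Asymptotic development by Γ-convergence*, Appl. Math. Optim., 27 (1993), pp. 105–123.

V. BOBKOV AND S. KOLONITSKII [1], *On qualitative properties of solutions for elliptic problems with the p-Laplacian through domain perturbations*, arXiv:1701.07408.

J. F. BONNANS AND A. SHAPIRO [1], *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

J. CÁRCAMO, A. CUEVAS AND L.-A. RODRÍGUEZ [1], *Directional differentiability for supremum-type functionals: statistical applications*, Bernoulli, 26 (2020), pp. 2143–2175.

R. CORREA AND A. SEEGER [1], *Directional derivative of a minimax function*, Nonlinear Anal., 9 (1985), pp. 13–22.

J. M. DANSKIN [1], *The theory of max-min, with applications*, SIAM J. Appl. Math., 14 (1966), pp. 641–664.

M. C. DELFOUR AND K. STURM [1], *Parametric semidifferentiability of minimax of Lagrangians: averaged adjoint approach*, J. Convex Anal., 24 (2017), pp. 1117–1142.

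M. C. DELFOUR AND J.-P. ZOLÉSIO [1], *Shape sensitivity analysis via min max differentiability*, SIAM J. Control Optim., 26 (1988), pp. 834–862.

V. F. DEM'YANOV [1], *Differentiability of a maximin function. I*, USSR Comput. Math. and Math. Phys., 8 (1968), pp. 1–15.

L. VAN DEN DRIES [1], *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

P. M. N. FEEHAN AND M. MARIDAKIS [1], *Łojasiewicz–Simon gradient inequalities for analytic and Morse–Bott functions on Banach spaces*, J. Reine Angew. Math., 765 (2020), pp. 35–67.

S. FIRPO, A. F. GALVAO AND T. PARKER [1], *Uniform inference for value functions*, arXiv:1911.10215, version dated April 28, 2021.

K. KURDYKA [1], *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

S. ŁOJASIEWICZ [1], *Une propriété topologique des sous-ensembles analytiques réels*, in Les équations aux dérivées partielles, CNRS, Paris, 1963, pp. 87–89.

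M. MEITZ AND A. SHAPIRO [1], *Minimax asymptotics*, arXiv:2504.11269, 2025.

L. SIMON [1], *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math., 118 (1983), pp. 525–571.

M. STRUWE [1], *The existence of surfaces of constant mean curvature with free boundaries*, Acta Math., 160 (1988), pp. 19–64.

K. STURM [1], *First-order differentiability properties of a class of equality constrained optimal value functions with applications*, J. Nonsmooth Anal. Optim., 1 (2020), article 6034.

J.-P. ZOLÉSIO [1], *Semi-derivatives of repeated eigenvalues*, in Optimization of Distributed Parameter Structures, Vol. II, E. J. Haug and J. Céa, eds., Sijthoff and Noordhoff, Alphen aan den Rijn, 1981, pp. 1457–1473.
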